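# No tolerance sequence guarantees whole-sequence convergence of the manifold inexact augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The manifold inexact augmented Lagrangian method (MIALM) of Deng and Peng solves its subproblems to prescribed tolerances $\epsilon_k\downarrow0$, and its theory describes the cluster points of the iterates. We show that no choice of these tolerances upgrades this theory to convergence of the iterates when the subproblems are solved by a warm-started Riemannian gradient method with bounded steps. We construct one semialgebraic problem on a three-dimensional torus, with a $C^2$ differentiable term, on which the iterates have two cluster points for *every* nonincreasing tolerance sequence. This holds for the exponential retraction, each sufficiently large initial penalty and an open set of initial points. A second, polynomial example shows that the iterates can fail to converge with exact global subproblem solutions, a constant penalty and linearly convergent multipliers. Finally, we prove that the iterates converge on all semialgebraic problems if the inner loop also stops once the gradient is below $\log^2(\rho)$ times the constraint residual, where $\rho$ is the penalty. No constant can replace the factor $\log^2(\rho)$.

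## 1 Introduction

Sparse principal component analysis, compressed modes and many other models lead to a nonsmooth problem on a manifold,

$$
\min_X\ f(X)+g(AX)\qquad\text{s.t. } X\in\mathcal M. \tag{1.1}
$$

Here $\mathcal M$ is a compact submanifold of a Euclidean space, $f$ is differentiable, $g$ is convex and Lipschitz continuous, and $A$ is linear.

Deng and Peng [9] proposed the MIALM for (1.1). It minimizes a smoothed augmented Lagrangian to a tolerance $\epsilon_k$, updates a safeguarded multiplier, and raises the penalty only if the constraint residual fails to contract. They proved that cluster points are KKT points under a constraint qualification. They also proved that cluster points are global minimizers if the subproblems are solved globally with vanishing error.

We ask whether the whole sequence converges. For descent methods on semialgebraic problems, such an improvement usually follows from the Łojasiewicz inequality. One might therefore expect it for the MIALM, at least with well-chosen tolerances. We obtain three results.

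1. **No tolerance sequence suffices** (Theorem 5.1). With a warm-started gradient inner solver and a large initial penalty, a single semialgebraic problem with $f\in C^2$ defeats all nonincreasing sequences $\epsilon_k\to0$, however fast or slowly they decay. It also defeats the relative stopping test (4.2) with any bounded coefficient.
2. **Exact solves and a bounded penalty do not suffice** (Theorem 5.2). On a quartic problem with an $\ell_1$ term on a sphere, every sufficiently accurate descent solver produces nonconvergent iterates, although the penalty never changes.
3. **A slowly growing coefficient suffices** (Theorem 6.1). If the reciprocals of the coefficients in (4.2) are summable over the penalty levels, the iterates have finite length on every semialgebraic problem. No constraint qualification, second-order condition or bound on the penalty is needed.

The examples do not contradict the theorems of [9]. They show that the restriction to cluster points in those theorems cannot be removed.

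Section 2 discusses earlier work, and Section 3 collects two known tools. Section 4 states the method. The examples are analyzed in Section 5 and the convergence theorem is proved in Section 6. Section 7 closes with the remaining questions.

## 2 Related works

The safeguard and the penalty test of the MIALM are those of Andreani, Birgin, Martínez and Schuverdt [2]. Zhou et al. [18] combined a manifold augmented Lagrangian method with a semismooth Newton solver. Deng et al. [8] and Xu et al. [17] proved $O(\epsilon^{-3})$ oracle bounds for variants with prescribed penalties. These bounds concern approximate KKT points and do not give convergence of the iterates.

The Łojasiewicz approach to convergence of iterates was developed by Absil, Mahony and Andrews [1] and by Attouch, Bolte and Svaiter [3], and Section 6 builds on it. Bolte, Sabach and Teboulle [6] applied it to Lagrangian methods under a regularity assumption that keeps the penalty bounded. Liu et al. [13] treated a linearized method with fixed penalty. Lin et al. [12] proved whole-sequence convergence of fixed-penalty ADMM for (1.1) under subtransversality and the Kurdyka–Łojasiewicz property. They also showed that this ADMM can fail without subtransversality. Stopping tests relative to the multiplier increment go back to Rockafellar [14]; see also Eckstein and Silva [11].

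Several other nonconvergent examples are known. In that of Wang, Yin and Zeng [16], the penalty is kept bounded and the constraint residual does not vanish. Dolgopolik [10] gave an example in which global subproblem solutions alternate between two minimizers while the penalty diverges. Bolte and Pauwels [5] constructed counterexamples for many methods in smooth convex optimization.

The work closest in aim is that of Tao [15], who showed that subsequential convergence is sharp for a variable-smoothing splitting method. That construction fixes a smoothing schedule, prescribes a spiral, and fits the objective to it by Whitney extension. Our main example is semialgebraic and is chosen before the tolerances. It uses the adaptive penalty test to make the method wait until the tolerance is small enough.

## 3 Preliminaries

### 3.1 Riemannian gradient and retraction

Matrices are identified with vectors, and $\|\cdot\|$ is the Euclidean norm. The Riemannian gradient $\operatorname{grad}\psi(X)$ is the projection of $\nabla\psi(X)$ onto the tangent space $T_X\mathcal M$.

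**Lemma 3.1** ([7], Appendix B). *If $\mathcal R$ is a smooth retraction on a compact submanifold $\mathcal M$, there is a constant $C$ such that $\|\mathcal R_X(\eta)-X\|\le C\|\eta\|$ for all $X\in\mathcal M$ and $\eta\in T_X\mathcal M$.*

### 3.2 The Łojasiewicz inequality

We write $\partial$ for the limiting subdifferential.

**Lemma 3.2.** *Let $\Phi$ be semialgebraic and continuous on its closed domain. Let $\mathcal K\subset\operatorname{dom}\Phi$ be compact, and let $\ell\in\mathbb R$. There are $\theta\in[\frac12,1)$ and $C,\eta>0$ such that*

$$|\Phi(W)-\ell|^\theta\le C\operatorname{dist}(0,\partial\Phi(W))\qquad\text{whenever } W\in\mathcal K,\ |\Phi(W)-\ell|\le\eta .$$

*Proof.* Near a critical point with value $\ell$, this is Theorem 3.1 of Bolte, Daniilidis and Lewis [4]. Near a noncritical point, the distance is bounded away from zero because the graph of $\partial\Phi$ is closed. Cover $\mathcal K\cap\{\Phi=\ell\}$ by finitely many such neighborhoods. On the rest of $\mathcal K$, the function $|\Phi-\ell|$ is bounded away from zero. ∎

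## 4 The considered method

**Assumption 4.1.** $\mathcal M$ is a compact smooth embedded submanifold, $\nabla f$ is locally Lipschitz, and $g$ is convex and Lipschitz continuous.

The problem is called *semialgebraic* if, in addition, $\mathcal M$, $f$ and $g$ are semialgebraic. The augmented Lagrangian of the splitting $Y=AX$ is

$$\mathcal L_\rho(X,Y;Z)=f(X)+g(Y)-\langle Z,AX-Y\rangle+\tfrac\rho2\|AX-Y\|^2 .$$

Given $\bar Z^k$ and $\rho_k$, let $\psi_k(X)=\min_Y\mathcal L_{\rho_k}(X,Y;\bar Z^k)$. The minimizer, the residual and the multiplier estimate are

$$Y_k(X)=\operatorname{prox}_{g/\rho_k}(AX-\bar Z^k/\rho_k),\qquad h_k(X)=AX-Y_k(X),\qquad Z_k(X)=\bar Z^k-\rho_kh_k(X).$$

They satisfy

$$-Z_k(X)\in\partial g(Y_k(X)),\qquad \nabla\psi_k(X)=\nabla f(X)-A^TZ_k(X). \tag{4.1}$$

A point $X\in\mathcal M$ is a *KKT point* if $\nabla f(X)-A^TZ\perp T_X\mathcal M$ for some $Z\in-\partial g(AX)$.

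**Algorithm 1** (MIALM with a Riemannian gradient inner solver).

*Input:* a box $B=\{Z:Z_{\min}\le Z\le Z_{\max}\}$ with scalar bounds; $X^0\in\mathcal M$ and $\bar Z^0\in B$; numbers $\rho_0,\sigma>1$, $\tau,\kappa\in(0,1)$ and $\bar\alpha>0$; a nonincreasing positive sequence $\epsilon_k\to0$; and a function $c(\cdot)\ge0$.

For $k=0,1,\dots$:

1. Start from $X=X^k$ and stop at the first iterate with
$$\|\operatorname{grad}\psi_k(X)\|\le\max\{\epsilon_k,\ c(\rho_k)\|h_k(X)\|\}. \tag{4.2}$$
Until then, replace $X$ by $X^+=\mathcal R_X(-\alpha\operatorname{grad}\psi_k(X))$, where
$$0<\alpha\le\bar\alpha,\qquad \psi_k(X^+)\le\psi_k(X)-\kappa\alpha\|\operatorname{grad}\psi_k(X)\|^2. \tag{4.3}$$
2. Set $X^{k+1}=X$, $h^{k+1}=h_k(X)$, $Z^{k+1}=Z_k(X)$ and $\bar Z^{k+1}=\operatorname{Proj}_B(Z^{k+1})$.
3. Set $\rho_{k+1}=\rho_k$ if $k=0$ or $\|h^{k+1}\|_\infty\le\tau\|h^k\|_\infty$. Otherwise set $\rho_{k+1}=\sigma\rho_k$.

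**Remark 4.1.** The choice $c\equiv0$ gives Algorithms 1 and 2 of [9], with the $Y$-update as derived in Section 4.2 there. We have fixed three details left open in [9]: the warm start, the step rule and the test at $k=0$. Backtracking from $\bar\alpha$ satisfies (4.3) and makes every inner loop finite [7]. A *run* means any execution in which all inner loops are finite.

## 5 Nonconvergence analysis

As in [9], we first treat approximately stationary subproblem solutions and then global ones. Throughout this section, $Z_{\min}\le0<Z_{\max}$ and $\bar Z^0=0$.

### 5.1 Problem construction

Given $\sigma>1$ and $\bar c\ge0$, define

$$\mu=\frac{Z_{\max}}2,\qquad \delta=\frac1{100\sigma},\qquad \gamma=\frac{e^{-82/\delta}}4,\qquad \beta=\frac\gamma\sigma,$$

$$\Lambda=100(\bar c+1),\qquad L=\frac{32\sigma^2\Lambda}{\delta\gamma^2},\qquad \zeta=\frac{\sigma\Lambda}L,\qquad d=\min\Big\{\frac1{10},\frac\mu{8L}\Big\}.$$

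**Lemma 5.1.** *There is a $\pi$-periodic trigonometric polynomial $p$ such that*

- *$1<p(\varphi)<2$ and $|p'(\varphi)\sin\varphi|<\frac14$ for all $\varphi$;*
- *$p'>\delta/2$ on $[0,\frac{3\pi}4]$, and $p'<\delta$ on $[\frac\pi8,\frac\pi4]$;*
- *$p'>1$ on $[-\beta,3\beta]$, $p'<2$ on $[2\beta,3\beta]$, and $p'>400$ on $[-\beta,\beta]$.*

*Proof.* Let $a$ equal $0$ at $-2\beta$, $500$ on $[-\beta,\beta]$, $\frac32$ on $[2\beta,3\beta]$, and $\frac34\delta$ on $[4\beta,\frac{3\pi}4]$, with linear interpolation in between. Its integral over $[-2\beta,\frac{3\pi}4]$ is below $0.02$. It therefore extends to a continuous $\pi$-periodic function of mean zero with $|a|\le\frac15$ on $[\frac{3\pi}4,\pi-2\beta]$. The function $\frac32+\int_0^\varphi a$ satisfies all the inequalities. They are strict, so they persist when $a$ is replaced by a Fejér mean of high order. ∎

**Example 5.1.** Let

$$\mathcal M=\{X\in\mathbb R^7:\ X_1^2+X_2^2=X_3^2+X_4^2=X_5^2+X_6^2=1,\ X_7=X_5^3\}.$$

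This is a product of three closed curves. Write $(u,s,v)=(X_1,X_3,X_5)$ and $(s,v)=r(\cos\varphi,\sin\varphi)$. Put

$$U(s,v)=r^4p(\varphi),\qquad K(u,v)=|v|^3\Big(\sqrt{v^2+(u-d\operatorname{sgn}v)^2}-|v|\Big),\qquad F=\Lambda U+LK,$$

and define

$$AX=X_7,\qquad g(Y)=\mu(|Y|-Y),\qquad f(X)=F(u,s,v)-\mu(|v|^3-v^3).$$

The function $U$ is rational, homogeneous of degree four and smooth off the origin, so it is $C^2$. The derivatives of $K$ of order at most two tend to zero locally uniformly as $v\to0$, so $K$ is also $C^2$. Hence the problem is semialgebraic and $f\in C^2$. Its objective on $\mathcal M$ is $F\ge0$, which vanishes when $s=v=0$.

We work in the chart $X_2,X_4,X_6>0$. Until the end of Section 5.2, $\nabla$ denotes the gradient in $(u,s,v)$. We have

$$\partial_sU=r^3(4p\cos\varphi-p'\sin\varphi),\qquad \partial_vU=r^3(4p\sin\varphi+p'\cos\varphi). \tag{5.1}$$

The first item of Lemma 5.1 then gives

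$$|\partial_sU|\le9r^3;\qquad \operatorname{sgn}(s)\,\partial_sU\ge r^3\ \text{ if }|s|\ge|v|;\qquad \partial_vU<0\ \text{ if } v<0,\ |s|\le3|v|. \tag{5.2}$$

For $v>0$ we have $K=v^4m(z)$, where $z=(u-d)/v$ and $m(z)=\sqrt{1+z^2}-1$. Since $0\le zm'(z)\le2m(z)$ and $m(z)\le\min\{z^2/2,|z|\}$,

$$\partial_uK=v^3m'(z),\qquad 0\le\partial_vK\le\min\{2v(u-d)^2,\ 4v^2|u-d|\}. \tag{5.3}$$

The bounds for $v<0$ follow from $K(-u,-v)=K(u,v)$.

By (4.1), all multipliers lie in $[0,2\mu]\subset B$, so the safeguard never acts. Drop the index $k$ and put $\lambda=\mu-\bar Z^k$ and $\lambda^+=\mu-Z_k(X)$. Then

$$\lambda^+=\operatorname{Proj}_{[-\mu,\mu]}(\lambda+\rho v^3),\qquad h=\frac{\lambda^+-\lambda}\rho,\qquad \nabla\psi=\nabla F+\big(0,\,0,\,3v^2(\lambda^+-\mu\operatorname{sgn}v)\big). \tag{5.4}$$

These formulas are symmetric under a simultaneous change of sign of $(u,s,v,\lambda)$. The natural length scale is

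$$t=(2\mu/\rho)^{1/3},$$

and (5.4) gives $|h|\le\min\{|v|^3,t^3\}$.

### 5.2 Arbitrary tolerance sequences

**Theorem 5.1.** *Consider Example 5.1, which depends only on $\sigma$, $Z_{\max}$ and $\bar c$, with the exponential map as retraction. For all $\tau$ and $\bar\alpha$ there is $\rho_*$ such that, for each $\rho_0\ge\rho_*$, some nonempty open set $\mathcal O\subset\mathcal M$ has the following property.*

*For every nonincreasing positive sequence $\epsilon_k\to0$ and every function $c$ with $0\le c\le\bar c$, every run of Algorithm 1 with $X^0\in\mathcal O$ and $\bar Z^0=0$ produces a sequence $\{X^k\}$ with exactly two cluster points. They are the global minimizers $(u,s,v)=(\pm d,0,0)$.*

The mechanism is as follows. While $v>0$, the function $g$ is affine near $AX$, so the residual vanishes once the multiplier has been updated, and the penalty stays fixed. To reach $v=0$, the iterates must pass a point where the gradient is a small multiple of $\Lambda t^3$. They therefore wait until $\epsilon_k$ is that small. Beyond $v=0$, the outdated multiplier pushes $v$ to about $-t$, and the tolerance is now tight enough to carry $u$ from $d$ to $-d$.

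Call an index $k$ *positive* if, with $\rho=\rho_k$, the point $X^k$ and $\lambda=\mu-\bar Z^k$ satisfy

$$\tfrac t2\le r\le4\sigma t,\qquad \tfrac\pi4\le\varphi\le\tfrac{3\pi}4,\qquad |u|\le d,\qquad |u-d|\le\zeta t,\qquad \mu-\lambda\le t^{3/4}, \tag{5.5}$$

and either $k=0$ or $|h^k|\ge\mu/\rho$. Call $k$ *negative* if the same holds after changing the signs of $(u,s,v,\lambda)$.

**Lemma 5.2.** *There is $\rho_*$, independent of $\{\epsilon_k\}$ and of $c\le\bar c$, with the following property. If $k$ is positive and $\rho_k\ge\rho_*$, then some $k'>k$ is negative. Moreover, for $k\le j<k'$ we have $\rho_j=\rho_k$, and $X^j$ satisfies $r\le4\sigma t$ and $|u-d|\le\zeta t$. The same holds with the signs reversed.*

*Proof.* By symmetry it suffices to treat a positive index. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to0$, uniformly in the tolerances, in $c$ and in the steps. We take $\rho_*$ large enough for the finitely many estimates below.

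Suppose that $|u|\le d$ and $r=O(t)$. The exponential map moves along each of the three curves by arc length. Hence a step changes each coordinate $\xi\in\{u,s,v\}$ by

$$\Delta\xi=-\alpha\,\omega_\xi\,\partial_\xi\psi,\qquad\text{where } \omega_u\in[\tfrac12,1]\text{ and }\omega_s,\omega_v=1-o(1).$$

Also $\frac12\|\nabla\psi\|\le\|\operatorname{grad}\psi\|\le\|\nabla\psi\|$. By (5.1)–(5.4), each step has length $O(t^2)=o(t)$.

Since $|m'(z)|\le|z|$ and $\bar\alpha Lv^2\le1$, the coordinate $u$ moves toward $d\operatorname{sgn}v$ without passing it. Thus $|u|\le d$ is preserved, and $|u-d|\le\zeta t$ is preserved while $v\ge0$.

We need two bounds on the remainder $E=\partial_v\psi-\Lambda\partial_vU$ when $\mu-\lambda\le t^{3/4}$:

$$E\ge-o(t^3)\ \text{ if } v\ge0,\qquad E\ge2\mu v^2\ \text{ if } -\tfrac34t\le v<0. \tag{5.6}$$

For the first, $\partial_vK\ge0$, and the last term of (5.4) vanishes unless $\rho v^3<t^{3/4}$. In that case it is $O(t^{13/4})$. For the second, $L\partial_vK\ge-8Ldv^2\ge-\mu v^2$, while $\lambda^++\mu\ge2\mu-t^{3/4}-\frac{27}{32}\mu\ge\mu$.

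*Step 1: stops with $v\ge\gamma t\sin\beta$ leave the penalty unchanged.* At such a point $\rho v^3\ge2\mu(\gamma\sin\beta)^3\ge t^{3/4}$, so $\lambda^+=\mu$. The first such stop has $|h|\le t^{3/4}/\rho\le\tau\mu/\rho$, and subsequent ones have $h=0$. The penalty test is passed each time. Such stops change neither $X$ nor $\rho$, and they set $\lambda=\mu$. We may therefore follow the inner steps across them.

*Step 2: approach to $v=0$.* Consider the region

$$\Omega_1=\{\gamma t\le r\le4\sigma t,\ \ 2\beta\le\varphi\le\tfrac{3\pi}4\}.$$

Here Step 1 applies and $\nabla\psi=\nabla F$. By (5.3),

$$0\le L\partial_vK\le2L\zeta^2t^2r\le\Lambda\delta r^3/16 .$$

The radial and angular components of $\nabla U$ are $4pr^3$ and $p'r^3$. The metric factors and the second-order terms of polar coordinates contribute relative errors $o(1)$. Therefore a step from $\Omega_1$ satisfies

$$\Delta\log r=-\alpha\Lambda r^2(4p+e_1),\qquad \Delta\varphi=-\alpha\Lambda r^2(p'+e_2),\qquad |e_1|,|e_2|\le\delta/4 .$$

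Both $r$ and $\varphi$ decrease, $\Delta\varphi=o(1)$, and

$$\frac2{p'(\varphi)}\le\frac{\Delta\log r}{\Delta\varphi}\le\frac{34}\delta. \tag{5.7}$$

The upper bound keeps $r\ge\frac t2e^{-82/\delta}=2\gamma t$. So the iterates can leave $\Omega_1$ only through $\varphi<2\beta$.

They do leave. The gradient norm has a positive lower bound on $\Omega_1$, the residual is zero there after the first stop, and $\epsilon_j\to0$. Hence a sufficiently late inner loop cannot stop in $\Omega_1$.

Consequently a step is taken from some iterate $\hat X$ with angle in $[2\beta,3\beta]$. Let $\hat r$ be its radius. By the lower bound in (5.7), $\log r$ has dropped by at least $1/(2\delta)$ while $\varphi$ crossed $[\frac\pi8,\frac\pi4]$. Thus

$$2\gamma t\le\hat r\le4\sigma e^{-50\sigma}t\le t/10 .$$

At $\hat X$ we have $\|\nabla U\|\le\sqrt{68}\,\hat r^3$ and

$$L|\partial_uK|\le Lv^2\zeta t\le9\sigma\Lambda\beta^2\hat r^2t\le\Lambda\hat r^3 .$$

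Hence $\|\operatorname{grad}\psi(\hat X)\|\le10\Lambda\hat r^3$. The test (4.2) failed when the step from $\hat X$ was taken, and the tolerances are nonincreasing. So from that moment on,

$$\epsilon_j<10\Lambda\hat r^3\le\Lambda t^3/100. \tag{5.8}$$

*Step 3: crossing $v=0$.* Let

$$\Omega_2=\{\hat r/2\le r\le2\hat r,\ \ -\beta\le\varphi\le3\beta\}.$$

On this region, (5.1), (5.2) and (5.6) give

$$\partial_v\psi\ge\tfrac12\Lambda p'(\varphi)r^3\ge\tfrac12\Lambda r^3,\qquad |\partial_s\psi|\le9\Lambda r^3 .$$

Thus $v$ decreases and $|\Delta s|\le20|\Delta v|$. Since $20\tan3\beta<1$, the angle decreases while $v>0$. From $\hat X$ up to and including the first iterate outside $\Omega_2$, the coordinate $v$ changes by at most $6\beta\hat r$. So $(s,v)$ moves by at most $126\beta\hat r<\hat r/2$. The only possible exit is therefore through $\varphi<-\beta$.

Stops in $\Omega_2$ with $\varphi>\beta$ are covered by Step 1. If $|\varphi|\le\beta$, then by (5.8)

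$$\|\operatorname{grad}\psi\|\ge100\Lambda r^3>\max\{10\Lambda\hat r^3,\ \bar c\,r^3\}\ge\max\{\epsilon_j,\ c(\rho)|h|\},$$

so no stop occurs there. As in Step 2, the iterates must leave $\Omega_2$. They enter

$$\Omega_3=\{-2t\le v\le-\gamma t\sin\beta,\ \ |s|\le3t\}.$$

*Step 4: the rest of the current inner loop.* On $\Omega_3$ we have three facts.

- If $v\ge-\frac34t$, then (5.6) gives $\partial_v\psi\ge2\mu(\gamma\sin\beta)^2t^2-O(t^3)$. So $v$ decreases, and (4.2) fails because its right side is $O(t^3)$.
- If $v\le-t$, then $\lambda^+=-\mu$, $\partial_vK\le0$ and $\partial_vU<0$. So $v$ increases.
- If $|s|\ge2t$, then $|s|$ decreases by (5.2).

Steps have length $o(t)$, so the inner loop stays in $\Omega_3$. It stops at a point with $\frac34t<|v|\le2t$. By (5.8) and $\bar c|h|\le\Lambda t^3/100$, this point satisfies

$$\|\nabla\psi\|\le\Lambda t^3/50 .$$

We read off the three components. The $s$-component gives $|\partial_sU|<r^3$, so $|s|<|v|$ by (5.2). In particular $\frac34t\le r\le3t$.

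The $u$-component gives $|m'(z)|\le\Lambda/(20L)\le\frac1{20}$ for $z=(u+d)/|v|$. Hence $|z|\le2|m'(z)|$ and $|u+d|\le\Lambda t/(5L)$.

It follows that $\partial_vF=O(t^3)$. The $v$-component now gives $\lambda^++\mu=O(t)$, and so $|h|=(\lambda-\lambda^+)/\rho\ge\mu/\rho$.

Let $X^{k'}$ be this stopping point. Since $\rho_{k'}\in\{\rho,\sigma\rho\}$, the new scale $t'$ satisfies $t'\le t\le\sigma t'$. The bounds just obtained imply (5.5) at scale $t'$ with reversed signs, and $|h^{k'}|\ge\mu/\rho_{k'}$. Thus $k'$ is negative. ∎

*Proof of Theorem 5.1.* Since $\bar Z^0=0$, we have $\lambda=\mu$ at $k=0$. Let $\mathcal O$ be the interior of the set of points satisfying (5.5) for $\rho=\rho_0$. It is nonempty.

By Lemma 5.2, the run contains an infinite sequence of alternately positive and negative indices. At each of them except $0$ we have $|h^k|\ge\mu/\rho_k$. If $\rho_k$ were eventually constant, the penalty test would force $h^k\to0$, a contradiction. Hence $\rho_k\to\infty$ and $t\to0$. The bounds in Lemma 5.2 show that $(d,0,0)$ and $(-d,0,0)$ are cluster points and that there are no others. ∎

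**Remark 5.1.** Any given $\rho_0>1$ is covered after rescaling. Replace $(f,A)$ by $(Rf,RA)$ with $R\ge\rho_*/\rho_0$. Since $g$ is positively homogeneous, a run on the new problem is a run on Example 5.1 with penalties $R\rho_k$, tolerances $\epsilon_k/R$ and steps $R\alpha$. The conclusion therefore holds for steps at most $\bar\alpha/R$, where $R$ is the norm of the new linear map.

### 5.3 Global subproblem solutions and constant penalty

The next example does not depend on how the subproblems are solved.

**Theorem 5.2.** *Let $\rho_0,\sigma>1$ and $0<q<\tau<1$, and let $0\le\epsilon_k=o(q^{3k})$. There are a quartic polynomial $f$ on the unit sphere $\mathcal M\subset\mathbb R^4$, a matrix $A$, a multiple $g$ of the $\ell_1$ norm and a nonempty open set of initial points with the following property. Suppose that $\bar Z^0=0$ and that Step 1 of Algorithm 1 is replaced by any procedure satisfying*

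$$\|\operatorname{grad}\psi_k(X^{k+1})\|\le\epsilon_k,\qquad \psi_k(X^{k+1})\le\psi_k(X^k). \tag{5.9}$$

*Then $\rho_k\equiv\rho_0$, the sequences $Z^k$ and $h^k$ converge linearly, and every cluster point of $\{X^k\}$ is a global minimizer. However, $\{X^k\}$ does not converge.*

Exact global minimizers of $\psi_k$ satisfy (5.9), whichever ones are selected. The theorem also covers the values $\tau=0.99$ and $\epsilon_k=0.9^k$ from the experiments of [9], without the tolerance floor and iteration caps used there.

*Proof.* Write $X=(u,v)\in\mathbb R^2\times\mathbb R^2$, $\rho=\rho_0$ and $b=Z_{\max}/2$. For a large number $R$, let $w=AX=Rv$ and

$$f(X)=b(w_1+w_2)+\frac{\rho q}{2(1-q)}w_1^2-\frac{\rho q}{2(1+q)}w_2^2+\frac{u_1w_1^3+u_2w_2^3}{R^2}.$$

Take $g=\nu\|\cdot\|_1$, with $\nu\ge\rho R+2b$ so large that $f(X)+g(AX)\ge0$ on $\mathcal M$. Every point with $w=0$ is then a global minimizer. Start from any point with $\|w^0\|<1$.

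As long as $\rho_k=\rho$ and $\bar Z^k\in[0,2b]^2$, we have $Y_k\equiv0$ on $\mathcal M$. Put $y^k=(b,b)-\bar Z^k$ and $D=\operatorname{diag}\big(\frac\rho{1-q},\frac\rho{1+q}\big)$. Then $h_k(X)=w$ and

$$\psi_k(X)=\langle y^k,w\rangle+\tfrac12\langle w,Dw\rangle+R^{-2}(u_1w_1^3+u_2w_2^3).$$

Let $Q=I-\rho D^{-1}=\operatorname{diag}(q,-q)$ and $\xi^k=Q^{-k}y^k$, so that $\xi^0=(b,b)$. Below, the constants in $O(\cdot)$ are independent of $k$ and $R$.

Assume inductively that the penalty has not changed, the safeguard has not acted, $\|\xi^k\|\le2b$ and $\|w^k\|\le4b+1$. The last term of $\psi_k$ is at most $\|w\|^2/R$ in absolute value. Hence the descent condition in (5.9) gives $\|w^{k+1}\|=O(1)$, and $\|v^{k+1}\|\le\frac12$ for large $R$.

Use the coordinates $(\varphi,w)$ with $u=\sqrt{1-\|v\|^2}\,(\cos\varphi,\sin\varphi)$. At $X^{k+1}$, condition (5.9) gives $|\partial_\varphi\psi_k|\le\epsilon_k$ and $\|\partial_w\psi_k\|\le2\epsilon_k/R$. Moreover,

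$$\partial_w\psi_k=y^k+Dw+O(\|w\|^2/R^2).$$

Since $\|w\|\le R$, this first yields $\|w^{k+1}\|=O(q^k)$, and then

$$w^{k+1}=-D^{-1}Q^k\xi^k+O(q^{2k}/R). \tag{5.10}$$

The multiplier update is $y^{k+1}=y^k+\rho w^{k+1}$ if the safeguard does not act. It gives $\xi^{k+1}=\xi^k+O(q^k/R)$, and by summation $\xi^{k+1}=(b,b)+O(1/R)$.

For large $R$ it follows that $Z^{k+1}\in[0,2b]^2$, so the safeguard indeed does not act. The two bounds in the induction hypothesis are preserved. By (5.10),

$$\|w^{k+1}\|_\infty/\|w^k\|_\infty=q+O(1/R)\le\tau\qquad(k\ge1),$$

so the penalty does not change. This completes the induction.

Thus $y^k,w^k=O(q^k)$, and $\xi^k$ tends to a vector $\xi^\infty$ with positive entries. Finally,

$$\partial_\varphi\psi_k=R^{-2}(u_1w_2^3-u_2w_1^3).$$

Divide the inequality $|\partial_\varphi\psi_k|\le\epsilon_k$ by $q^{3k}$ and use (5.10). With $a_i=(\xi_i^\infty/D_{ii})^3>0$, we obtain

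$$a_1u_2^{k+1}-(-1)^ka_2u_1^{k+1}\to0 .$$

A limit of $\{u^k\}$ would satisfy this relation for both parities, and so would be zero. But $\|u^k\|\to1$. ∎

## 6 Convergence analysis

We now show that the boundedness of $c$ in Theorem 5.1 cannot be dropped.

**Theorem 6.1.** *Let Assumption 4.1 hold and let the problem be semialgebraic. Consider a run of Algorithm 1 with $c>0$ and any smooth retraction, and let $\mathcal P$ be the set of values taken by $\rho_k$. If*

$$\sum_{\rho\in\mathcal P}\frac1{c(\rho)}<\infty, \tag{6.1}$$

*then the sum of the lengths of all inner steps is finite, and so $\{X^k\}$ converges. If also $c(\rho)/\rho\to0$ as $\rho\to\infty$, the limit is a KKT point.*

Since $\mathcal P\subset\{\rho_0\sigma^j:j\ge0\}$, both conditions hold in every run for $c(\rho)=\log^2\rho$. If the penalty is bounded, (6.1) holds for any positive $c$. Theorem 5.2 shows that positivity is needed even then.

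*Proof.* The letter $C$ denotes constants independent of the iteration and of $\rho\in\mathcal P$. By (4.1), $Z_k(X)$ is uniformly bounded. Hence there is $H$ with $\rho_k\|h_k(X)\|\le H$ for all $k$ and $X\in\mathcal M$. All triples $(X,Y_k(X),Z_k(X))$ lie in one compact set.

*Step 1: the effect of the outer updates.* Put $e_k=\rho_k\|h^{k+1}\|^2\le H^2/\rho_k$. Among the indices with $\rho_k=\rho$, the penalty test holds at all except possibly the first and the last. So the residuals decay geometrically there, and for each $\chi>0$,

$$\sum_{k:\,\rho_k=\rho}e_k^{\chi}\le C_\chi\,\rho^{-\chi},\qquad \sum_{k\ge0}e_k^{\chi}<\infty. \tag{6.2}$$

The projection onto $B$ is nonexpansive, so $\|\bar Z^{k+1}-\bar Z^k\|\le\rho_k\|h^{k+1}\|$. Inserting $Y=Y_k(X^{k+1})$ in the definition of $\psi_{k+1}$ gives

$$\psi_{k+1}(X^{k+1})\le\psi_k(X^{k+1})+\sigma e_k. \tag{6.3}$$

The functions $\psi_k$ are uniformly bounded below, inner steps decrease them, and the increases (6.3) are summable. Therefore the values at all inner iterates, listed in order, converge to a number $\ell$.

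*Step 2: the length of one step.* Let $\Phi(X,Y,Z)=f(X)+g(Y)-\langle Z,AX-Y\rangle$ for $X\in\mathcal M$, and $\Phi=+\infty$ otherwise. Consider a step from $X$ to $X^+$ in iteration $k$. Abbreviate $\rho=\rho_k$, $h=h_k(X)$, $G=\operatorname{grad}\psi_k(X)$ and $W=(X,Y_k(X),Z_k(X))$. The definitions and (4.1) give

$$\Phi(W)=\psi_k(X)+\tfrac\rho2\|h\|^2,\qquad (G,0,-h)\in\partial\Phi(W). \tag{6.4}$$

Since (4.2) failed, $\|G\|>c(\rho)\|h\|$. In particular $\|h\|\le C\|G\|$ by (6.1).

Put $a=\psi_k(X)-\ell$ and $\Delta=\psi_k(X)-\psi_k(X^+)>0$. Lemma 3.1 and (4.3) give

$$\|X^+-X\|\le C\min\{\Delta/\|G\|,\ \sqrt\Delta\}. \tag{6.5}$$

Take $\theta$ and $\eta$ from Lemma 3.2. After discarding finitely many steps, we may assume $\Delta\le1$ and $2|a|\le\eta$. Define

$$\phi(\xi)=|\xi|^{-\theta},\qquad \phi_\rho(\xi)=|\xi|^{-1/2}\,\mathbf 1_{\{|\xi|\le2H^2/\rho\}} .$$

We claim that

$$\|X^+-X\|\le C\int_{a-\Delta}^a\phi+\frac{C\sqrt\rho}{c(\rho)}\int_{a-\Delta}^a\phi_\rho. \tag{6.6}$$

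There are three cases.

- Suppose $\Delta>|a|$. Then $|\xi|\le2\Delta$ on the interval of integration. The first integral is at least $\frac12\Delta^{1-\theta}\ge\frac12\sqrt\Delta$, and (6.5) applies.
- Suppose $\Delta\le|a|$ and $|a|>\rho\|h\|^2$. By (6.4), $\frac12|a|\le|\Phi(W)-\ell|\le2|a|$. Lemma 3.2 gives $|a|^\theta\le C\|G\|$, so $\|X^+-X\|\le C\Delta/|a|^\theta$. Since $|\xi|\le2|a|$ on the interval, the first term of (6.6) suffices.
- Suppose $\Delta\le|a|\le\rho\|h\|^2$. Then $\|G\|\ge c(\rho)\sqrt{|a|/\rho}$, and $|\xi|\le2|a|\le2H^2/\rho$ on the interval. By (6.5), the second term of (6.6) suffices.

*Step 3: summation.* The integrals in (6.6) telescope, apart from the increases (6.3). Over any interval of length $J$, the integral of $\phi$ is at most $CJ^{1-\theta}$, and that of $\phi_\rho$ is at most $4\sqrt J$.

The first terms of (6.6) therefore sum to at most $C+C\sum_ke_k^{1-\theta}$, which is finite by (6.2). The second terms belonging to one level $\rho$ sum to at most

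$$\frac{C\sqrt\rho}{c(\rho)}\Big(\int_{\mathbb R}\phi_\rho+\sum_{k:\,\rho_k=\rho}\sqrt{e_k}\Big)\le\frac C{c(\rho)} .$$

By (6.1), the total length is finite.

Finally, $h^k\to0$ by (6.2). If $c(\rho)/\rho\to0$, then $c(\rho_k)\|h^{k+1}\|\to0$, whether or not $\rho_k$ is bounded. Hence $\operatorname{grad}\psi_k(X^{k+1})\to0$. Passing to the limit in (4.1) along a subsequence on which $Z^k$ converges gives the KKT conditions. ∎

**Corollary 6.1.** *Fix $\sigma,\tau,\kappa,\bar\alpha$, a box with $Z_{\min}\le0<Z_{\max}$, and any nonincreasing positive sequence $\epsilon_k\to0$. Let $c(\rho)=c_0\rho^b$ with $c_0\ge0$ and $0\le b<1$. The iterates of Algorithm 1 converge for all semialgebraic problems, retractions, initial penalties and starting points if and only if $c_0>0$ and $b>0$.*

*Proof.* If $c_0b>0$, apply Theorem 6.1. Otherwise $c$ is constant, and Theorem 5.1 applies. ∎

## 7 Conclusions

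With a warm-started gradient inner solver, the cluster-point theory of the MIALM cannot be strengthened to convergence of the iterates by any prescribed nonincreasing tolerances, even on semialgebraic problems. Solving the subproblems globally does not help either. Convergence is restored by stopping the inner loop earlier, with a relative test whose coefficient grows like $\log^2\rho$, while bounded coefficients fail.

Two questions remain open. The first is what happens for unbounded coefficients that violate (6.1), such as $c(\rho)=\log\rho$. The second is whether the function $f$ in Theorem 5.1 can be chosen to be a polynomial.
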